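# Deterministic Convex Minimization in $d^{1+\delta}$ Memory with Quasi-Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for sparse learning store only a few vectors, but their iteration count is polynomial in $1/\epsilon$. Cutting-plane methods depend only on $\log(1/\epsilon)$, but they store a $d\times d$ matrix. Woodworth and Srebro asked what deterministic algorithms can achieve between these extremes. We prove that, for every fixed $\delta>0$, a deterministic algorithm minimizes any Lipschitz convex function with $d^{1+\delta}\,\mathrm{polylog}(d/\epsilon)$ bits of memory and $(d\log(1/\epsilon))^{O(\log\log(1/\epsilon))}$ function values. At accuracy $d^{-c}$ it makes $d^{O(\log c)}$ queries, where the subgradient method makes $d^{2c}$. Hence the polynomial lower bounds in $1/\epsilon$ known for feasibility problems do not extend to minimization. The main tool is an entropy compression argument: either one short record regenerates many independent subgradients, or the objective function can itself be used as external memory. The result covers $\ell_1/\ell_q$-regularized problems for every $q\ge1$, including those with nonsmooth losses.

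## 1 Introduction

Group-sparse models are often fitted by solving

$$\min_{x\in\mathbb R^d}\ l(x)+\lambda\sum_i\|x_{(i)}\|_q, \tag{1}$$

where $l$ is a convex loss and the $x_{(i)}$ are disjoint groups that cover the coordinates. Liu and Ye [1] showed how to run the accelerated gradient method on (1) for every $q\ge1$. Such methods suit large problems because they keep only a few vectors. Their drawback is that each further digit of accuracy multiplies the worst-case work by a constant.

Woodworth and Srebro [2] asked whether small memory forces this drawback. They considered the general problem

$$\min_{x\in\mathbb B}f(x), \tag{2}$$

where $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$ and $f$ is convex and $1$-Lipschitz. In their model a deterministic algorithm has an $M$-bit state. The state determines the next query, the state and the exact answer determine the next state, and the final state determines the output. Computation between queries is unrestricted. An *$\epsilon$-solution* is a point of $\mathbb B$ whose value is within $\epsilon$ of the minimum.

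### 1.1 Methods Applicable for (2)

The subgradient method uses $O(d\log(1/\epsilon))$ bits and $O(\epsilon^{-2})$ queries [2]. For a smooth loss and a simple penalty, acceleration reduces the query count to $O(\epsilon^{-1/2})$ [1, 3].

The center-of-mass method makes $O(d\log(1/\epsilon))$ queries but uses $O(d^2\log^2(1/\epsilon))$ bits [2]. The ellipsoid method [4] also has quadratic memory.

Recursive cutting planes [5] split the variables into $p$ blocks. They use $O((d^2/p)\log(1/\epsilon))$ bits and $(O((d/p)\log(1/\epsilon)))^p$ queries. Saving a factor $d^c$ in memory therefore leads to a query bound exponential in $d^c$.

### 1.2 Main Contributions

Logarithms are binary. For $0<\epsilon\le1/2$, put

$$L=\lceil\log(d/\epsilon)\rceil,\qquad D=d+L,\qquad K=2+L/\log D .$$

**Theorem 1.** *For every fixed $\delta\in(0,1]$, a deterministic algorithm finds an $\epsilon$-solution of (2) using*

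$$O(d^{1+\delta}L^{24})\ \text{bits of memory}\qquad\text{and}\qquad D^{O(\log K)}\ \text{exact values of } f .$$

*The implied constants depend only on $\delta$.*

The algorithm does not request subgradients, so it is unaffected by how a first-order oracle would choose them. The theorem has two consequences for the memory–query tradeoff.

1. Woodworth and Srebro raised the possibility that improving on $\epsilon^{-2}$ queries requires quadratic memory. Theorem 1 shows that memory $d^{1+\delta}\,\mathrm{polylog}(d/\epsilon)$ already allows a query count that is quasi-polynomial in $d$ and $\log(1/\epsilon)$.
2. Blanchard [6] proved that deterministic algorithms with $d^{1+\delta}$ bits, $\delta<1$, need $\epsilon^{-\Omega(1)}$ separation queries for the feasibility problem when $e^{-d^{o(1)}}\le\epsilon\le d^{-\omega(1)}$. Theorem 1 shows that no such bound holds for (2).

The algorithm works with a preconditioner that it never stores. It recomputes the entries from subgradients at points with short descriptions. The difficulty is to find, without randomness, a short description that produces many independent subgradients.

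To do this we construct an encoder that, on any input string, either finds such a description or reversibly shortens the string with the help of the oracle. We then try to run the ellipsoid method, keeping its large memory in compressed form. If every compression succeeds, the ellipsoid method solves (2). If one fails, we obtain the description we wanted.

### 1.3 Related Work

**Lower bounds:** Polynomial memory–query tradeoffs for (2) were proved in [7, 8, 9]. Menart, Nikolov and Shamir [10] strengthened them, obtaining $\tilde\Omega(\min\{d^{1.6},d^{8/3}/M^{2/3}\})$ queries for deterministic algorithms. Much stronger tradeoffs hold for feasibility [6, 11].

**Upper bounds:** The closest earlier algorithm is that of [5], which improves on the subgradient method at equal memory when $\epsilon\le d^{-\Omega(d)}$. For $\ell_1$-type domains, recent methods converge faster than accelerated gradient descent [12, 13], with bounds that remain polynomial in $1/\epsilon$.

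**Techniques:** Using a compressor as memory until it fails is the idea behind Korten's Lossy Code problem [14]. Related arguments occur in [15, 16, 17]. Lemma 6 adapts the reconstruction proofs of Nisan–Wigderson [18] and Trevisan [19]. We also use bits-back coding [20], merging in the style of Bentley–Saxe [21], and reweighting in the style of Clarkson [22]. Lemma 1 is a quantitative version of lexicographic differentiation [23]. Efficient linear algebra in linear space is developed in [24], and we need only an elementary form of it.

### 1.4 Notation

The Euclidean norm is $|\cdot|$. For a positive definite $C$, let $|u|_C=(u^{\rm T}Cu)^{1/2}$ and $E(C)=C^{1/2}\mathbb B$. Let $A_C$ be the inverse transpose of its Cholesky factor, so that $A_C^{\rm T}CA_C=I$.

A compact convex set $\Omega$ has support function $\sigma_\Omega$ and width $w_\Omega(u)=\sigma_\Omega(u)+\sigma_\Omega(-u)$. The *dual ball* of a seminorm $h$ is the set with support function $h$. For a convex $\psi$,

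$$\partial_\rho\psi(x)=\{g:\ \psi(y)\ge\psi(x)+\langle g,y-x\rangle-\rho\ \text{ for all }y\}.$$

## 2 The Proposed CMEC Algorithm

CMEC stands for Convex Minimization via Entropy Compression. By decreasing $\epsilon$, we may assume that $L$ exceeds a sufficiently large constant depending on $\delta$. Set

$$m=\lceil d^{\delta/2}\rceil+L^6 .$$

*Polynomial* means $D^{O(1)}$. A positive number is *moderate* if it lies between $2^{-O(L)}$ and $2^{O(L)}$. Stored coordinates have $O(L^2)$ bits.

An *oracle of precision $p$* for a convex $\psi$ is a deterministic procedure that, for $|x|\le2^p$, returns $\psi(x)$ and an element of $\partial_{2^{-p}}\psi(x)$, each with error at most $2^{-p}$. An oracle for a convex set is an oracle for its support function.

**Definition 1.** A matrix or list is *accessible* if each entry can be recomputed deterministically from stored data and oracle calls. A procedure is *affordable* if it uses $D^{O(\log K)}$ calls and $O(dm^2L^{12})$ bits, and the same bounds hold for reading an entry of its output. Any procedure may instead halt the whole computation with an $\epsilon$-solution of (2). This alternative is implicit below.

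We solve two tasks in $\mathbb R^n$, $n\le d$, for any moderate tolerance $\zeta$.

- **MIN.** Given an oracle for $\psi$, find a point with value at most $\min\psi+\zeta$. We assume that $\psi$ has a moderate Lipschitz bound on balls of moderate radius, and that sublevel sets of moderate height lie in such balls.
- **ROUND.** Given an oracle for a set $\Omega$ inside a ball of moderate radius, find a vector $a$ and an accessible $C\succeq\zeta^2I$ with
$$a+E(C)\subset\Omega+2\zeta\mathbb B,\qquad \Omega\subset a+\kappa E(C). \tag{3}$$
We call $\kappa$ the *quality*.

**Theorem 2.** *For $0\le j\le\lceil2/\delta\rceil$, MIN and ROUND are affordable in every dimension $n\le m^{j+1}$. The quality is a polynomial $\kappa_j$ that does not depend on the tolerance.*

The proof is by induction on $j$. Section 2.2 reduces MIN to ROUND in the same dimension. Sections 2.3–2.5 reduce ROUND to both tasks in dimension at most $m^j$.

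**Precision.** We derive oracles by taking sums, making affine substitutions, applying Lemma 3(iii), and conjugating strongly convex functions. Each operation gives any prescribed precision $O(L)$ from a precision $O(L)$ with a larger constant. These operations are nested to a depth depending only on $\delta$. We fix tolerances from the outermost call inward, and then precisions from the innermost call outward. All oracle and rounding errors are then far below every tolerance in use. We call them *negligible*, and the estimates below leave room for them.

### 2.1 Properties of Oracles and Accessible Matrices

We first extend $f$ to $\mathbb R^d$. The function $t(f(x/t)-f(0))+3(t-1)$ is jointly convex on $\{t\ge\max(1,|x|)\}$, and its slopes in $t$ lie in $[1,5]$. Its value $\hat f(x)$ at $t=\max(1,|x|)$ is therefore convex and $6$-Lipschitz. For this $t$,

$$\hat f(x)\ge f(x/t)-f(0)+2(t-1).$$

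So $\hat f$ satisfies the assumptions of MIN, and projecting an $\epsilon$-minimizer of $\hat f$ onto $\mathbb B$ solves (2).

**Lemma 1.** *An oracle of precision $L^2$ for $\hat f$ can be implemented with $O(dL^2)$ values of $f$ and $O(dL^2)$ bits.*

**Proof:** Put $p=2L^2$, start at $x$, and treat the coordinates in order. For coordinate $i$, take a segment in that direction through the current point, of length $2^{-p-4p(i-1)}$.

Cut the segment into eight equal parts, with secant slopes $s_1\le\dots\le s_8$. The slope varies by at most $s_3-s_1$ on the second part and by at most $s_5-s_3$ on the fourth. Keeping the part with the smaller bound halves the variation. After $p$ repetitions the variation is $O(2^{-p})$. Record the secant slope $y_i$ and move to the midpoint.

All later moves together have length $O(2^{-p})$ times that of the final segment. At the last point, the forward and backward difference quotients over half that length thus equal $y_i+O(2^{-p})$. The same is then true of the $i$-th coordinate of every subgradient there. The last point is within $O(2^{-p})$ of $x$, so $y$ is a valid answer.

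Each move is an $O(p)$-bit multiple of a known scale. We hold a constant number of values, to $O(dp)$ bits each. It suffices to store $f(0)$ modulo $4$, since $|f-f(0)|\le1$. $\Box$

**Lemma 2.** *Let $C$ be an accessible $n\times n$ matrix. Each of the following takes polynomially many reads of $C$ and $O(dL^2)$ bits.*

*(i) Computing $\det C$. If $C$ is positive definite with moderate eigenvalues, also computing an entry of its Cholesky factor or of $A_C$.*

*(ii) Suppose in addition that $\tau$ is moderate and $C\succeq(4n\tau)^2I$. Put $b=\frac12\log\det(C/\tau^2)$. We can encode the points of $\tau\mathbb Z^n\cap(a+E(C))$ with $b+O(n)$ bits. We can also map all strings of some computable length, at least $b-O(n\log 2n)$, injectively into this set. Both maps can be inverted.*

**Proof:** (i) Scale $C$ to an integer matrix. Modulo a prime larger than $n$, the traces of $C,\dots,C^n$ are computed by matrix–vector products with $O(n)$ stored residues. Newton's identities give the determinant modulo that prime. Chinese remaindering over primes of polynomial size recovers the determinant, which has $O(nL^2)$ bits. By the Gram–Schmidt formulas, each remaining entry is a signed minor divided by the square root of a product of two leading minors.

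(ii) Let $U$ be the lower triangular Cholesky factor and write a point as $a+Uw$. Given the first $i-1$ coordinates of the point, the condition $|w_i|\le1$ confines the $i$-th to a computable interval of length $2U_{ii}$. Encode its position there. Conversely, the condition $|w_i|\le n^{-1/2}$ defines an interval of length $2U_{ii}/\sqrt n$. Any successive choice of grid points in these intervals stays in the ellipsoid. $\Box$

**Lemma 3.** *Let $\psi$ be a finite convex function and $\Omega=\partial_\rho\psi(x)$, with $\rho>0$.*

*(i) $\sigma_\Omega(u)=\inf_{t>0}\,(\psi(x+tu)-\psi(x)+\rho)/t$.*

*(ii) If $w_\Omega(u)\le\rho/4$, then $\partial_{\rho/5}\psi(x+u)\subset\Omega$ and $\psi(x+u)\le\psi(x)+\sigma_\Omega(u)$.*

*(iii) For moderate data, an oracle for $\Omega$ needs $O(L)$ calls to an oracle for $\psi$. Its output is a convex combination of two answers.*

**Proof:** Part (i) is classical [25, Chapter XI].

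(ii) Take $g_0\in\partial\psi(x)$ and put $b(t)=\psi(x+tu)-\psi(x)-t\langle g_0,u\rangle\ge0$. By (i), $b(t)+\rho\le0.3t\rho$ for some $t$. Then $t>2$, and convexity gives $b(2)\le0.6\rho$. Any $g\in\partial_{\rho/5}\psi(x+u)$ thus satisfies $\langle g-g_0,u\rangle\le0.8\rho$. Its affine minorant is at most $\rho$ below $\psi$ at $x$, so $g\in\Omega$. Taking an exact subgradient $g$ gives the last claim.

(iii) Let $g_t$ be the answer at $x+tu$, and put $e_t=\psi(x)-\psi(x+tu)+t\langle g_t,u\rangle$. Then

$$g_t\in\partial_{e_t}\psi(x),\qquad \langle g_t,u\rangle\ge\sigma_\Omega(u)+(e_t-\rho)/t.$$

Try a large moderate $t$, and return $g_t$ if $e_t\le\rho$. Otherwise bisect to find negligibly close $t<t'$ with $e_t\le\rho<e_{t'}$. The Lipschitz bound makes $t'$ moderate. Return the convex combination of $g_t$ and $g_{t'}$ whose weights average $e_t$ and $e_{t'}$ to $\rho$. $\Box$

### 2.2 Computing a Minimizer by Rounding

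**Lemma 4.** *If ROUND is affordable in dimension $n$ with polynomial quality $\kappa$, then so is MIN.*

**Proof:** We use the perceptron bound. Suppose a ball of radius $r$ lies within distance $R$ of the starting point. If every iterate is separated from this ball by a cut, and we step a distance $r$ along the normal of the cut, then the squared distance to the center falls by at least $r^2$. This can happen only $O(R^2/r^2)$ times.

Let $x^*$ minimize $\psi$. It suffices to turn a point $x_1$ of gap at most $\Delta$ into one of gap at most $\Delta/2$, and to repeat this $O(L)$ times. Put $\nu=nL^2$. We construct at most $\nu$ points $x_i$, with gaps at most $(1+(i-1)/\nu)\Delta$.

Let $\bar x$ be the mean of $x_1,\dots,x_i$. Round $\Omega=\partial_{4\Delta}\psi(\bar x)$, which contains $0$, to obtain $C$. Choose the tolerance so that its product with the diameter of $\{\psi\le\psi(x^*)+2\Delta\}$ is at most $\Delta$. Lemma 3(ii) gives

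$$\psi(\bar x+v)\le\psi(\bar x)+\Delta\qquad\text{if } |v|_C\le\Delta/(2\kappa). \tag{4}$$

For $l\le i$ we have $\sigma_\Omega(x_l-\bar x)\le6\Delta$. These $i$ differences sum to zero, so $w_\Omega(x_l-\bar x)\le6\nu\Delta$. By (3),

$$|x_l-\bar x|_C\le5\nu\Delta. \tag{5}$$

Use $C$-orthonormal coordinates centered at $\bar x$, and put $R=100\sqrt n\,\nu^2\Delta$. There are two cases.

If $|x^*-\bar x|_C\le R$, shrink the ball in (4) toward $x^*$ by a factor of $8$. All points of the new ball have gap at most $3\Delta/8$. Polynomially many perceptron steps with subgradient cuts therefore visit a point of gap at most $7\Delta/16$.

Otherwise let $x'$ be the point of $[\bar x,x^*]$ at distance $R$ from $\bar x$, and shrink the ball in (4) toward $x'$ by a factor of $2\nu$. On the new ball, $\psi\le\psi(\bar x)+\Delta/(2\nu)$ and some fixed signed coordinate is at least $R/(2\sqrt n)$. Running the perceptron for each of the $2n$ signed coordinates finds $x_{i+1}$ with

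$$\psi(x_{i+1})\le\psi(\bar x)+\Delta/\nu,\qquad |x_{i+1}-\bar x|_C\ge33\nu^2\Delta .$$

We run both searches at each $i$, keep the best point seen, and stop when the second search fails. It remains to show that this happens before $\nu$ points have been constructed.

Put $\Gamma_i=\tau^2I+\sum_{l\le i}(x_l-x_1)(x_l-x_1)^{\rm T}$, with a moderate $\tau$ so small that $\tau^2C\preceq\Delta^2I$ throughout. By (5), $\operatorname{tr}(C\Gamma_i)\le101\nu^3\Delta^2$, whereas $|x_{i+1}-x_1|_C\ge28\nu^2\Delta$. Hence $|x_{i+1}-x_1|_{\Gamma_i^{-1}}\ge1$ and $\det\Gamma_{i+1}\ge2\det\Gamma_i$. All eigenvalues are moderate, so only $O(nL)<\nu-1$ doublings are possible. $\Box$

### 2.3 Computing the Rounding by Merging

Let $h\le|\cdot|$ be a seminorm on $\mathbb R^n$, given by an oracle. The polynomial $N$ below is fixed in Theorem 3.

**Definition 2 (Blocks and gain).** A *block* is a record of $O(dmL^3)$ bits that specifies at most $N$ vectors in the dual ball of $h$. Each vector is recomputed from this record alone with polynomially many oracle calls. It is a combination of at most four oracle answers, with absolute coefficients summing to at most one. The *gain* of vectors $y_i$ over a matrix $Q$ at weight $W$ is

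$$\log\det\Big(Q+W^2\sum_iy_iy_i^{\rm T}\Big)-\log\det Q .$$

The next theorem replaces many blocks by a single one. It is the main technical result and is proved in Section 2.5.

**Theorem 3 (Merging).** *Let $L^6\le k\le n$. Suppose MIN and ROUND are affordable in dimension $k$ with polynomial quality. There are a polynomial $N$ and a constant $C_1$, depending only on $\delta$ and that quality, for which the following holds.*

*Let $Q\succeq I$ be accessible with moderate norm, and let $W\ge1$ be moderate. Suppose at most $mL^8$ blocks together have gain at least $kL^2$ over $Q$ at weight $W$. Then an affordable procedure finds one block with gain at least $k/L^6$ over $Q$ at weight $D^{C_1}W^2$.*

We keep a stack of blocks, each with a level $t$ and a weight $W_t$, where $W_{t+1}=D^{C_1}W_t^2$. The matrix of a stack is $Q=I+\sum W_t^2yy^{\rm T}$, summed over all its vectors.

> **Algorithm 1: Building a preconditioner**
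>
> **Input:** $h$ and $W_0$. Start with an empty stack.
> 1. If every column $v$ of $A_Q$ has computed value $h(v)\le2/W_0$, return the stack.
> 2. Otherwise push a subgradient at a violating column as a block of level $0$.
> 3. While the top $mL^8$ blocks have the same level $t$, replace them by one block of level $t+1$. To do so, apply Theorem 3 with $k=m^{t+1}$ and the matrix of the stack beneath them.
> 4. Go to line 1.

**Lemma 5.** *Suppose that $j=0$, or that Theorem 2 holds for $j-1$. Then ROUND is affordable with polynomial quality in dimension $n\le m^{j+1}$.*

**Proof:** For $j=0$, take $N=1$ and $C_1=0$. We claim that each block of level $t$ has gain at least $m^t/L^6$ over the stack beneath it.

At level $0$, the new vector satisfies $W_0^2y^{\rm T}Q^{-1}y\ge1$, so its gain is at least one. Gains of consecutive blocks add. Thus the blocks merged in line 3 have total gain at least $m^{t+1}L^2$. Every gain is $O(nL)<nL^2$, which forces $t<j$. Theorem 3 is therefore used only with $k\le m^j$, and it proves the claim at level $t+1$.

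The stack behaves as a counter with $j+1$ digits in base $mL^8$. So Algorithm 1 stops after polynomially many steps, holding $O(mL^8)$ blocks. At that point

$$h(v)\le(3\sqrt n/W_0)\,|v|_Q\qquad\text{for all }v. \tag{6}$$

To round $\Omega$, maintain an accessible matrix $G$ and a number $R$ with $w_\Omega\le R|\cdot|_G$. Initially $G=\zeta^2I$ and $R$ is moderate. Run Algorithm 1 on $h(x)=w_\Omega(A_Gx)/R$ with $W_0=R^{2^{-j}}D^{-C_1}$. Then $W_j\le R$.

Each returned vector has the form $A_G^{\rm T}y/R$, where $y$ is the corresponding combination of oracle answers for $w_\Omega$. Add all the matrices $yy^{\rm T}$ to $G$. By (6), we may replace $R$ by

$$3\sqrt n\,D^{C_1}R^{1-2^{-j}}.$$

This is at most $R^{1-2^{-j-1}}$ as long as $R$ exceeds a fixed polynomial. After $O(\log K)$ stages, $R$ is at most that polynomial.

Each stage multiplies the cost of reading $G$ by a polynomial, by Lemma 2 and Definition 2. The final cost is $D^{O(\log K)}$. All the blocks together occupy $O(dm^2L^{12})$ bits.

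An oracle answer for $w_\Omega$ is a difference of two points of $\Omega$. Let $a_1,\dots,a_\nu$ be all the points used in the vectors $y$, together with one further oracle point of $\Omega$. Their number is polynomial. Let $a$ be their mean, and put

$$C=\zeta^2I+\nu^{-2}\sum_l(a_l-a)(a_l-a)^{\rm T}.$$

If $\theta\in\mathbb R^\nu$ has $|\theta|\le1$ and mean $\bar\theta$, then

$$a+\nu^{-1}\sum_l\theta_l(a_l-a)=\nu^{-1}\sum_l(1+\theta_l-\bar\theta)a_l$$

is a convex combination of the $a_l$. This proves the first inclusion in (3). Moreover, $|\langle y,v\rangle|\le2\nu|v|_C$ for every $y$. So $w_\Omega\le D^{O(1)}|\cdot|_C$, which proves the second. $\Box$

### 2.4 Constructing Offsets from a Short Seed

The block in Theorem 3 will consist of oracle answers at many offsets from one point or one line. We need offsets that are nearly invariant under small shifts, unless their seed can be compressed.

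**Lemma 6.** *Let $\gamma\in(0,1)$ be inverse polynomial. There are a polynomial $N$, an inverse polynomial $\eta$, and a map from seeds of a fixed length $O(dmL^3)$ to offsets $s_1,\dots,s_N\in\mathbb B$ in the grid $\mathcal G=\eta2^{1-L^2}\mathbb Z^n$, with the following property.*

*Let $\chi:\mathcal G\to\{0,1\}$ be a test specified by $O(dL^2)$ bits, and let $v\in\mathcal G$ have $|v|\le\eta$. Suppose that $\chi(s_i)=0$ for all $i$, while $\chi(s_i+v)=1$ for more than $\gamma N$ indices. Then the seed has a description at least two bits shorter than itself, and this description includes $\chi$ and $v$. Producing and decoding it take polynomially many evaluations of $\chi$ and $O(dmL^3)$ bits.*

**Proof:** *Construction.* Put $H=nL^2$ and $n_0=dmL^2$. Let $B$ be a polynomially bounded power of two with $B\ge\max(n_0,2dL^2/\gamma)$. Identify the field $\mathbb F_B$ with $\{0,\dots,B-1\}$, and $\mathbb F_{B^{16}}$ with $\mathbb F_B^{16}$.

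The seed is a polynomial $P$ of degree less than $n_0$ over $\mathbb F_{B^{16}}$. It has $16n_0\log B$ bits. Fix a set of $B^3$ evaluation points. A *position* is a triple $\pi=(\alpha,\lambda,\lambda_0)$, where $\alpha$ is an evaluation point, $\lambda\in\mathbb F_B^{16}$ and $\lambda_0\in\mathbb F_B$. A position has $b=20\log B$ bits. Define

$$\mathrm{code}(\pi)=\langle P(\alpha),\lambda\rangle+\lambda_0 .$$

Fix sets $Z_1,\dots,Z_H\subset\{1,\dots,c_0b\}$ of size $b$, with pairwise intersections of size at most $\log m$. They exist for a large constant $c_0$. Indeed, form each set by choosing one random element from each of $b$ groups of size $c_0$. A given pair violates the condition with probability at most $2^bc_0^{-\log m}$. This is less than $H^{-2}$, because $b$ and $\log H$ are $O(\log m)$.

Index the offsets by $i\in\{0,1\}^{c_0b}$. Offset $i$ has the $H$ digits $x_\ell(i)=\mathrm{code}(i|_{Z_\ell})$. Assign $L^2$ digits to each coordinate, and let that coordinate be $\eta\sum_{e=0}^{L^2-1}2^{-e}x_e$. Take for $\eta$ the largest power of two below $1/(2Bd)$.

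*Prediction.* Adding $v$ changes each digit by some $\beta_\ell\in\{0,\pm1\}$. Perform these changes modulo $B$, one digit at a time. Each digit is uniform over $i$, so wraparound affects at most a fraction $H/B\le\gamma/2$ of the offsets. Hence the change of some digit $\ell$ raises the average of $\chi$ by at least $\gamma/(2H)\ge1/B$.

Fix the bits of $i$ outside $Z_\ell$ so that this bound persists. The remaining bits form a position $\pi$. Every other digit now depends on at most $\log m$ bits of $\pi$. Record the tables of these digits, using at most $Hm\log B\le n_0\log B$ bits.

Let $\Psi_\pi(y)$ be the change in $\chi$ at this step when digit $\ell$ initially equals $y$. It can be evaluated from the tables, without the seed, and

$$|\Psi_\pi|\le1,\qquad \sum_y\Psi_\pi(y)=0,\qquad \mathbb E_\pi\Psi_\pi(\mathrm{code}(\pi))\ge1/B .$$

Define the score of $\sigma\in\mathbb F_{B^{16}}$ at $\alpha$ to be $\mathbb E_{\lambda,\lambda_0}\Psi_\pi(\langle\sigma,\lambda\rangle+\lambda_0)$. The true value $P(\alpha)$ scores at least $1/(2B)$ at no fewer than $B^2/2\ge n_0$ evaluation points.

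*Reconstruction.* Consider any $t$ distinct values $\sigma$. Let $p_y$ be the fraction of them with $\langle\sigma,\lambda\rangle+\lambda_0=y$. Two distinct values collide with probability $1/B$, so $\mathbb E\sum_yp_y^2\le1/t+1/B$. By Cauchy–Schwarz, their average score is at most

$$\mathbb E\sum_y|p_y-1/B|\le\sqrt{B/t}.$$

At each $\alpha$, therefore, at most $4B^3$ values score $1/(2B)$ or more.

For $n_0$ suitable points $\alpha$, record $\alpha$ and the rank of $P(\alpha)$ among these values. This takes at most $7n_0\log B$ bits. The test, $v$, $\ell$ and the fixed bits take at most another $n_0\log B$. The total is at most $9n_0\log B$ bits. The decoder enumerates scores, recovers $n_0$ values of $P$, and interpolates. Every search and average above ranges over a set of polynomial size. $\Box$

### 2.5 Solving the Merging Problem by Entropy Compression

**Lemma 7.** *Let ENC and DEC be affordable deterministic procedures, and let $b=O(dmL^3)$. Suppose that, on each $b$-bit string $x$, ENC either finds a desired object or returns a $(b-1)$-bit string from which DEC recovers $x$. Then an affordable procedure finds the object or solves (2).*

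**Proof:** A state $y$ of $b-1$ bits implements a stack. To push a bit $e$, replace $y$ by $\mathrm{ENC}(y,e)$. To pop, apply DEC, which restores both the bit and the previous state. Two such stacks simulate the tape of a Turing machine.

The ellipsoid method with rounded arithmetic [4] solves (2) in polynomially many machine steps. It only needs cuts that retain every point whose value is at least $\epsilon/2$ below the current one, and Lemma 1 supplies these. Simulate it on the two stacks. Either some push finds the desired object, or the simulation finishes. $\Box$

**Proof of Theorem 3:** Let $\kappa$ be twice the quality of ROUND in dimension $k$. We construct an encoder for Lemma 7. The seminorm, $Q$ and the given blocks stay fixed, and both ENC and DEC have access to them.

**Step 1: a subspace on which $h$ is well conditioned.** Let the given vectors be the rows of $Y$, and put $U=WYA_Q$. Their gain is $\log\det(I+U^{\rm T}U)$.

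Start with the empty set $\mathcal I$ of columns. Add or remove one column whenever this at least doubles $(4n)^{|\mathcal I|}\det(U_{\mathcal I}^{\rm T}U_{\mathcal I})$. The process ends after $O(nL)$ steps.

At the end, each unselected column has squared distance at most $1/(2n)$ from the span of the selected ones. The gain is thus at most $O(|\mathcal I|L)+1$, so $|\mathcal I|\ge k$. Each selected column has squared distance at least $1/(8n)$ from the span of the others. Hence $U_{\mathcal I}^{\rm T}U_{\mathcal I}\succeq I/(8n^2)$.

Let $T_0$ consist of $k$ columns of $A_Q$ with indices in $\mathcal I$. The rows of $Y$ lie in the dual ball of $h$, so $h(T_0\xi)\ge|\xi|/R$, where $R=4nW\sqrt{mL^8N}$. Apply ROUND to the dual ball of $h\circ T_0$ and change coordinates accordingly. This gives an accessible $n\times k$ matrix $T$ with

$$|\xi|/\kappa\le h(T\xi)\le|\xi|,\qquad |T\xi|\le|T\xi|_Q\le R|\xi|. \tag{7}$$

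The inverse polynomial $\gamma$ will be chosen in Step 6, in terms of $D$ and $\kappa$ alone. It determines $N$ and $\eta$ through Lemma 6. Put

$$\rho=(\eta/R)^2,\qquad \omega=\gamma\sqrt\rho,\qquad r=\lceil k/L^6\rceil,\qquad \Lambda=4\kappa\sqrt k .$$

All calls to MIN and ROUND below use a moderate tolerance $\zeta$ far smaller than these scales.

**Step 2: testing a block.** Given a block with vectors $y_i$, put $g_i=T^{\rm T}y_i$. Start with $S=\emptyset$ and let

$$H_S=\omega^2I+\sum_{l\in S}g_lg_l^{\rm T}.$$

While some $i$ has $g_i^{\rm T}H_S^{-1}g_i>1$, add it to $S$. Each addition at least doubles $\det H_S$.

If $|S|$ reaches $r$, call the block *rich*. By (7), $TT^{\rm T}\preceq R^2Q^{-1}$. A rich block therefore has gain at least $r$ over $Q$ at weight

$$R/\omega=R^2/(\gamma\eta)\le D^{C_1}W^2,$$

for a suitable constant $C_1$. This is the object required by Theorem 3, and ENC stops whenever it meets one. We may thus assume that every tested block gives

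$$|S|<r,\qquad g_ig_i^{\rm T}\preceq H_S\quad\text{for all }i. \tag{8}$$

**Step 3: a few offsets control all the others.** Fix a moderate power of two $\tau$ with $\tau\le\omega/(8k\kappa)$. ENC reads its input as three fields:

- a seed for Lemma 6;
- a vector $c\in\tau\mathbb Z^k$, from a fixed cube that lies in $\mathbb B/(2\kappa)$ and has side at least $1/(8k\kappa)$;
- a *reserve* of $kL^2$ further bits.

Define the $1$-Lipschitz convex functions

$$V_i(x)=h(Tx+s_i),\qquad F=\frac1N\sum_iV_i .$$

Use MIN to find a $\zeta$-minimizer $\xi$ of $F-\langle c,\cdot\rangle$. By (7), $|\xi|\le6\kappa$.

Let $\Omega_i=\partial_\rho V_i(\xi)$, and let $(a_i,C_i)$ be the output of ROUND on $\Omega_i$. We recompute this output whenever it is needed. For a multiset $J$ of indices, put $C_J=\rho I+\sum_{i\in J}C_i$. We now find $J$ such that

$$|J|=O(k/L^2),\qquad C_i\preceq\Lambda^2C_J\quad\text{for all }i. \tag{9}$$

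The quantity $\mu_i=\log\det(C_J+C_i)-\log\det C_J$ is nonnegative and cannot increase as $J$ grows. Start with $J=\emptyset$, and add indices with $\mu_i>L^3$ as long as they exist. Since $\log\det C_J$ has range $O(kL)$, this adds $O(k/L^2)$ indices.

Call $i$ *active* if $\operatorname{tr}(C_J^{-1}C_i)>\Lambda^2$, and give it mass $2^{\mu_i}$. While active indices remain, perform the following round.

Let $e$ range over a four-wise independent family of sign vectors of polynomial size, and put $u=A_{C_J}e$. Then $|u|_{C_J}^2=k$. The variable $|u|_{C_i}^2$ has mean $\operatorname{tr}(C_J^{-1}C_i)$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Enumeration therefore finds $u$ such that $|u|_{C_i}^2\ge\Lambda^2/2$ for indices carrying at least $1/12$ of the active mass. Call these indices *hit*.

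Write $[\cdot]$ for rounding to $\mathcal G$. Form the block that stores the seed, $[T\xi]$ and $[Tu]$. Its vector $y_i$ is half the difference between the maximizers of $\langle\cdot,[Tu]\rangle$ and $-\langle\cdot,[Tu]\rangle$ over $\partial_\rho h([T\xi]+s_i)$, computed by Lemma 3(iii). Recomputing $y_i$ requires neither $T$ nor $Q$.

By Lemma 3(i), $\Omega_i=T^{\rm T}\partial_\rho h(T\xi+s_i)$. Hence (3) gives $g_ig_i^{\rm T}\preceq\kappa^2C_i$ for every $i$, and $\langle g_i,u\rangle\ge\Lambda/2$ for hit indices. Test the block and add the resulting set $S$ to $J$.

Fix a hit index, and write $g=g_i/\kappa$ and $C_i=gg^{\rm T}+C'$, where $C'\succeq0$. Then

$$\mu_i=\log(1+g^{\rm T}C_J^{-1}g)+\log\frac{\det(C_J+gg^{\rm T}+C')}{\det(C_J+gg^{\rm T})}.$$

Before the round, $g^{\rm T}C_J^{-1}g\ge\Lambda^2/(4\kappa^2k)=4$. After it, (8) gives $g^{\rm T}C_J^{-1}g\le1$. The second term does not increase, so $\mu_i$ falls by at least one.

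Each round thus multiplies the active mass by at most $23/24$. This mass starts at no more than $N2^{L^3}$ and is at least one while an active index remains. There are $O(L^3)$ rounds, each adding fewer than $r$ indices. This proves (9). In particular, $J$ can be written in at most $k$ bits.

From now on write $\|u\|=|u|_{C_J}$. By (3), (9) and Lemma 3(ii),

$$\|u\|\le\frac{\rho}{16\kappa\Lambda}\quad\Longrightarrow\quad w_{\Omega_i}(u)\le\frac\rho8\ \text{ and }\ \partial_{\rho/5}V_i(\xi+u)\subset\Omega_i\quad\text{for all }i. \tag{10}$$

**Step 4: describing a point near $\xi$.** Put

$$\varphi(x)=\sum_{i\in J}V_i(x)+\tfrac12|x|^2,\qquad a=\xi+\sum_{i\in J}a_i,\qquad \rho'=(|J|+1)\rho\le2k\rho .$$

By Lemma 2(ii), ENC removes an initial part of the reserve and maps it to a point $z\in\tau\mathbb Z^k\cap(a+\frac12E(C_J))$. This point will both locate $\xi$ and carry the removed bits.

The definition of $\Omega_i$ and (3) give

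$$V_i(\xi+u)\ge V_i(\xi)+\langle a_i,u\rangle+|u|_{C_i}-2\zeta|u|-\rho.$$

We also have $|u|^2/2\ge(\sqrt\rho+2k\zeta)|u|-\rho$ and $|\langle z-a,u\rangle|\le\|u\|/2$. Summing these bounds yields

$$\varphi(\xi+u)-\varphi(\xi)-\langle z,u\rangle\ge\tfrac12\|u\|-\rho'.$$

If $\|u\|\le\rho/(8\kappa)$, then Lemma 3(ii) applies to every $i\in J$, and the left side is at most $\rho'$. Consequently the set

$$\Sigma=\{x:\ \varphi(x)-\langle z,x\rangle\le\min(\varphi-\langle z,\cdot\rangle)+2\rho'\}$$

satisfies

$$\{\|u\|\le\rho/(8\kappa)\}\ \subset\ \Sigma-\xi\ \subset\ \{\|u\|\le6\rho'\}. \tag{11}$$

We have $\Sigma=\partial_{2\rho'}\varphi^*(z)$, where $\varphi^*$ is the convex conjugate. Since $\varphi$ is $1$-strongly convex, MIN supplies an oracle for $\varphi^*$. Lemma 3(iii) then supplies one for $\Sigma$.

Apply ROUND to $\Sigma$, obtaining $(\xi',G)$, and put $\hat C=\rho^2G^{-1}$. This computation uses only the seed, $J$ and $z$, so the decoder can repeat it. By (3) and (11),

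$$\xi-\xi'\in\kappa E(G),\qquad \|u\|\le18k\,|u|_{\hat C},\qquad |u|_{\hat C}\le8\kappa^2\|u\|. \tag{12}$$

Round the coordinates of $\xi-\xi'$ in the Cholesky basis of $G$. Using $O(k\log(k\kappa))$ bits, this specifies a point $\hat\xi$ with

$$\|\hat\xi-\xi\|\le\rho/(16\kappa\Lambda). \tag{13}$$

**Step 5: compressing either the seed or $c$.** Let $\mathcal O(x)$ denote the vector returned at $x$ by the oracle for $h$. Test the block with vectors $\mathcal O([T\hat\xi]+s_i)$. With $H_S$ from (8), put

$$H=\gamma^2\hat C+H_S,\qquad \theta=\frac{\gamma\rho}{300k\kappa\Lambda}.$$

The decoder can compute $H$ from the seed, $J$, $z$ and $\hat\xi$.

Let $u$ range over the $2k$ vectors obtained by multiplying a column of $A_H$ by $\pm\theta$. By (12), each satisfies the hypothesis of (10). For each $u$, define a test and a shift by

$$\chi(s)=\mathbf 1\big\{\langle\mathcal O([T\hat\xi]+s),[Tu]\rangle>2\theta\big\},\qquad v=[T(\xi+u)]-[T\hat\xi].$$

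The test is specified by two stored vectors. By (8), $\chi(s_i)=0$ for all $i$. Since $C_J\succeq\rho I$, (7) and (13) give $|v|\le R\sqrt\rho=\eta$.

Suppose that, for some $u$, more than $\gamma N$ indices have $\chi(s_i+v)=1$. Then Lemma 6 shortens the seed by two bits. ENC outputs a one-bit flag, the shortened seed, and the original $c$ and reserve. This is a valid encoding.

In the remaining case, fix $u$ and put $g_i'=T^{\rm T}\mathcal O([T(\xi+u)]+s_i)$. Up to negligible errors, all but $\gamma N$ indices satisfy $\langle g_i',u\rangle\le2\theta$. For every index, (10) and (13) place both $g_i$ and $g_i'$ in $\Omega_i$, so $\langle g_i',u\rangle\le\theta+\rho/8$. The near-optimality of $\xi$ now gives

$$\langle c,u\rangle\le F(\xi+u)-F(\xi)+\zeta\le\frac1N\sum_i\langle g_i',u\rangle+2\zeta\le\gamma\rho .$$

As this holds for all $2k$ choices of $u$,

$$c\in300k^{3/2}\kappa\Lambda\,E(H). \tag{14}$$

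ENC outputs the other flag, the seed, $J$, $z$, the description of $\hat\xi$, the code of $c$ within the ellipsoid (14), and the unused reserve.

DEC reads these fields in order. It reconstructs $G$, $\hat\xi$, $H$ and then $c$. Knowing the seed and $c$, it repeats Step 3 to obtain $a$ and $C_J$. It can then invert the map that produced $z$ and recover the removed reserve bits. Thus DEC recovers the entire input.

**Step 6: counting bits.** Put $b=k\log(1/\tau)$. The following lengths are correct up to $O(k\log(D\kappa))$, with an absolute constant that does not depend on $\gamma$.

| Field | Input length | Output length |
|---|---|---|
| seed | unchanged | unchanged |
| $c$ | $b$ | $b+\frac12\log\det H$ |
| $J,\ z,\ \hat\xi$ | $0$ | $b$ |
| reserve | $kL^2$ | $kL^2-b-\frac12\log\det C_J$ |

For $z$ we used $|z|=O(k+\kappa)$. By (12),

$$H\preceq65\kappa^4\gamma^2C_J+\sum_{l\in S}g_lg_l^{\rm T}.$$

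The last sum has rank less than $r$, so it raises the log-determinant by at most $O(rL)\le k$. The output length minus the input length is therefore at most

$$k\log\gamma+O(k\log(D\kappa)).$$

Choose $\gamma=(D\kappa)^{-C_2}$ with a sufficiently large absolute constant $C_2$. The output, including its flag, is then shorter than the input. Pad it to exactly one bit less than the input.

ENC and DEC make polynomially many calls, nested to bounded depth, to MIN and ROUND in dimension $k$. They are therefore affordable, and Lemma 7 completes the proof. $\Box$

The encoder is summarized in Algorithm 2.

> **Algorithm 2: ENC**
>
> **Input:** a seed, a vector $c$ and a reserve. Stop whenever a tested block is rich.
> 1. Minimize $F-\langle c,\cdot\rangle$ to obtain $\xi$.
> 2. Find $J$ satisfying (9).
> 3. Store reserve bits in $z$, and describe $\hat\xi$ relative to $\Sigma$.
> 4. If a shift test exposes more than $\gamma N$ offsets, compress the seed.
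> 5. Otherwise encode $c$ in the ellipsoid (14).

**Proof of Theorems 2 and 1:** Lemmas 4 and 5 prove Theorem 2 by induction on $j$. The induction has $O(1/\delta)$ steps, so all the exponents and nesting depths are bounded in terms of $\delta$. Only a bounded number of calls to MIN and ROUND are open at any time. Each recomputation holds $O(\log K)$ frames of $O(dL^2)$ bits.

For $j=\lceil2/\delta\rceil$ we have $d\le m^{j+1}$. Apply MIN to $\hat f$ with the oracle of Lemma 1, and project the result onto $\mathbb B$. This takes $D^{O(\log K)}$ values of $f$ and $O(dm^2L^{12})=O(d^{1+\delta}L^{24})$ bits. $\Box$

## 3 Application to $\ell_1/\ell_q$ Regularization

**Corollary 1.** *Let $1\le q\le\infty$ and $\lambda>0$, and let $l\ge0$ be convex. Suppose $l$ is $G$-Lipschitz on the ball of radius $R=\sqrt d\,l(0)/\lambda$. Then (1) can be solved deterministically to error $\epsilon(G+\lambda\sqrt d)R$ within the bounds of Theorem 1, using only values of $l$.*

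**Proof:** A minimizer satisfies $\lambda\sum_i\|x_{(i)}\|_q\le l(0)$, and hence $|x|\le R$. The penalty is $\lambda\sqrt d$-Lipschitz. Rescale and apply Theorem 1. $\Box$

The table compares worst-case guarantees at relative accuracy $d^{-c}$, for a fixed $c\ge2$.

| Method | Loss | Memory | Queries |
|---|---|---|---|
| Subgradient | Lipschitz | $\tilde O(d)$ | $O(d^{2c})$ |
| Accelerated gradient [1] | smooth | $\tilde O(d)$ | $O(d^{c/2})$ |
| Center of mass | Lipschitz | $\tilde O(d^2)$ | $\tilde O(d)$ |
| CMEC | Lipschitz | $\tilde O(d^{1+\delta})$ | $d^{O(\log c)}$ |

The constant in the last exponent is very large, so the improvement appears only for large $c$. CMEC is a complexity result, and we report no experiments.

## 4 Conclusion

We have shown that deterministic convex minimization with $d^{1+\delta}\,\mathrm{polylog}(d/\epsilon)$ memory needs only quasi-polynomially many queries. The key step turns any failure to find a compact preconditioner into a way of storing data with the help of the objective function.

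The result does not settle Question 2 of Woodworth and Srebro, which asks for polynomially many queries with $\tilde O(d)$ memory. Our exponent still grows with $\log K$, and our constants deteriorate as $\delta$ tends to zero.

## References

[1] J. Liu and J. Ye. Efficient $\ell_1/\ell_q$ norm regularization. arXiv:1009.4766, 2010.

[2] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. COLT, 2019.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[4] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.

[6] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720, 2024.

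[7] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[8] M. Blanchard, J. Zhang and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. COLT, 2023.

[9] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. FOCS, 2023.

[10] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[11] J. Yu and M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320, 2026.

[12] Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

[13] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

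[14] O. Korten. Derandomization from time-space tradeoffs. CCC, 2022.

[15] E. Jeřábek. Approximate counting in bounded arithmetic. *J. Symbolic Logic*, 2007.

[16] R. Moser. A constructive proof of the Lovász local lemma. STOC, 2009.

[17] J. Cook, J. Li, I. Mertz and E. Pyne. The structure of catalytic space: Capturing randomness and time via compression. STOC, 2025.

[18] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 1994.

[19] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 2001.

[20] G. Hinton and D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. COLT, 1993.

[21] J. Bentley and J. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.

[22] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

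[23] Yu. Nesterov. Lexicographic differentiation of nonsmooth functions. *Math. Program.*, 2005.

[24] Y. Liu, H.-A. Nguyen and J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433, 2025.

[25] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.
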